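# Nearly Isometric Gauges Can Make a Gaussian Latent Logarithmically Slow to Learn: Minimax Laws for Reconstruction-Equivalent Tokenizers

Claude

*Autonomous unpublished manuscript*

## Abstract

An invertible change of latent coordinates, or gauge, changes the distribution that a generator must learn without changing any reconstruction. For well-conditioned linear gauges of a $d$-dimensional Gaussian latent, the minimax squared Wasserstein risk from $n\ge d$ samples is of order $d^2/n$. We show that this law does not extend to nonlinear gauges. Fix any bi-Lipschitz distortion $\rho\in(0,1/2]$, let $d$ be large and $d\le n\le e^{\sqrt d}$, and put $k=\log n/\log d$. For learners that see only latent samples, the minimax risk is of order $d/k$. For volume-preserving gauges it lies between orders $d/k^2$ and $d/k^{2-\eta}$, for every $\eta>0$. Both lower bounds hold for latents with isotropic covariance. We also locate a critical diffusion scale: at noise variance $\tau\in[1/k,1]$, the risk per coordinate of learning the noised latent decays faster than every power of $k\tau$. With a modified $k$, the bounds extend to $n\le e^{d/8}$ and to generators with a bit budget. The upper bounds are statistical and do not give efficient algorithms.

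## 1 Introduction

A tokenizer $(E,D)$ and its reparameterization $(\phi\circ E,D\circ\phi^{-1})$ reconstruct every image identically. Anonymous (2026) call $\phi$ a *reconstruction gauge* and build a theory of generative learnability around this freedom. Their invariance theorem allows any measurable bijection with measurable inverse, and their transport theorem allows any bi-Lipschitz decoder. Their finite-sample law, $\min\{d,d^2/n\}$, concerns Gaussians with covariance between $(1-\rho)I$ and $(1+\rho)I$. These are the latents obtained from a standard Gaussian by *linear* gauges of distortion $\rho$.

This leaves a gap between the freedom that the theory identifies and the freedom whose cost it computes. *How much does an arbitrary gauge of the same distortion cost?*

We determine this cost up to absolute constants when $d$ is large and the resources are at most $e^{d/8}$. The ratio $d/n$ is replaced by the reciprocal of the polynomial degree that the learner can afford. For fixed $\rho\le1/2$ and $d\le n\le e^{\sqrt d}$, the comparison is as follows.

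| Gauges of distortion $\rho$ | Minimax $W_2^2$ risk per coordinate |
|---|---|
| Linear (Anonymous, 2026) | $d/n$ |
| Volume-preserving (Theorem 2) | between $(\log d/\log n)^2$ and $(\log d/\log n)^{2-\eta}$ |
| All (Theorem 1) | $\log d/\log n$ |

We make three contributions, all for a Gaussian base latent and a learner that is not given the gauge. (1) **A sharp law on the gauge orbit.** We prove matching bounds in dimension, distortion, sample size, and capacity. The hard latents have isotropic covariance. (2) **A different exponent under volume preservation.** This constraint squares the rate, up to an arbitrarily small loss in the exponent. (3) **A noise-scale transition.** Above a critical noise level the risk decays faster than every power. The proof rests on a dimension-free polynomial approximation theorem for denoisers of Lipschitz latents.

## 2 Related Work

**Learning pushforward distributions.** Schreuder et al. (2021) and Stéphanovitch et al. (2023) give statistical guarantees for smooth generators. Hütter & Rigollet (2021) obtain minimax rates for smooth transport maps. In high dimension, rates of this kind have the form $n^{-c/d}$, which tends to one when $\log n=o(d)$. They do not determine the risk in our regime.

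**High-dimensional Lipschitz classes.** The closest result is due to Bizeul & Klartag (2025). They prove the rate $\log d/\log n$ for scalar Lipschitz regression with Gaussian design when $d^5\le n\le e^{c\sqrt d\log d}$. We follow their use of Hermite truncation and metric entropy. Our learner does not observe the inputs, and our lower bound requires vector fields whose Jacobians are bounded in operator norm. Stacking scalar examples does not by itself give that bound. Our construction keeps a random field where it is typical and extends it from there. This device, and random trigonometric fields, also appear in the score-estimation lower bounds of arXiv:2612.27425.

**Polynomial scores and transport tools.** Gatmiry et al. (2024) approximate scores of Gaussian mixtures by piecewise polynomials. Our approximation conditions on a noisy copy of the Gaussian input, as in stochastic localization (Eldan, 2013). It uses Appell polynomials, whose control by the Poincaré inequality is also exploited by Liu & Li (2022). Our estimator combines the tournament of Birgé (1983) with the dual transport inequality of Bobkov & Götze (1999). The volume-preserving examples are additive coupling layers (Dinh et al., 2015).

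## 3 Problem Setup and Resolvable Degree

Let the base tokenizer have latent $Z\sim\mu=\mathcal N(0,I_d)$. For $0<\rho\le1/2$, a *$\rho$-gauge* is a bijection $\phi:\mathbb R^d\to\mathbb R^d$ with $\mathbb E\phi(Z)=0$ and

$$(1-\rho)|z-z'|^2\le|\phi(z)-\phi(z')|^2\le(1+\rho)|z-z'|^2\qquad\text{for all }z,z'. \tag{1}$$

Let $\mathcal O_d(\rho)$ be the set of laws $\phi_\#\mu$. Let $\mathcal V_d(\rho)$ be the subset obtained from gauges with $|\det J_\phi|=1$ almost everywhere.

A learner receives $n$ independent samples from an unknown $P$ and returns a law $\widehat Q$. It may be randomized. It has *capacity $C$* if its output lies in a family of at most $2^C$ laws, chosen before the data are seen. The value $C=\infty$ means no restriction. Taking the infimum over these learners, define

$$\mathfrak G^\tau_{n,C}(\mathcal P)=\inf_{\widehat Q}\sup_{P\in\mathcal P}\mathbb E\,W_2^2(P_\tau,\widehat Q),\qquad P_\tau=P*\mathcal N(0,\tau I). \tag{2}$$

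We write $\mathfrak G_{n,C}$ when $\tau=0$. This is the learnability functional of Anonymous (2026, Eq. 2), with capacity measured in bits and no optimization limit.

The two resources enter through an effective budget $N$ and a *resolvable degree* $k$:

$$N=\max\{d,\min(\rho^2n,C)\},\qquad k=\frac{\log N}{\log(d/\log N)}. \tag{3}$$

Up to a constant factor, $k$ is the degree at which the number of monomials in $d$ variables reaches $N$. If $N\le e^{\sqrt d}$, then $k$ is within a factor of two of $\log N/\log d$.

Below, $c,K,d_0$ are positive absolute constants. A subscript lists all parameters on which a constant depends.

## 4 Finite-Resource Laws on the Gauge Orbit

### 4.1 General Gauges

**Theorem 1 (Gauge-orbit law).** *If $d\ge d_0$, $0<\rho\le1/2$, and $N\le e^{d/8}$, then*

$$c\,\frac{\rho^2d}{k}\le\mathfrak G_{n,C}(\mathcal O_d(\rho))\le K\,\frac{\rho^2d}{k}. \tag{4}$$

*The lower bound also holds on the subclass of laws whose covariance is a multiple of the identity.*

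Returning $\mu$ without looking at the data has risk at most $\rho^2d$. Thus any fixed polynomial budget improves on this guess by only a constant factor. For fixed $\rho$, small fixed $\varepsilon$, and large $d$, reaching risk $\varepsilon d$ takes $d^{\Theta(1/\varepsilon)}$ samples and bits. Linear gauges require only $\Theta(d/\varepsilon)$ samples.

After trace normalization, the hard latents have the covariance spectrum of the standard Gaussian. No diagnostic based only on that spectrum distinguishes them from it. If the base tokenizer reconstructs exactly and has a bi-Lipschitz decoder, Theorem 2 of Anonymous (2026) transfers (4) to image space, up to the decoder constants. The image distribution is then the same for every gauge.

Appendix B proves the upper bound, and Appendix C constructs the hard gauges.

### 4.2 Volume-Preserving Gauges

The primary gauge experiment of Anonymous (2026) uses determinant-one maps. For nonlinear gauges, this constraint changes the exponent.

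**Theorem 2 (Volume-preserving law).** *If $d\ge d_0$, $0<\rho\le1/2$, and $N\le e^{d/8}$, then for every $\eta\in(0,1)$,*

$$c\,\frac{\rho^2d}{k^2}\le\mathfrak G_{n,C}(\mathcal V_d(\rho))\le K_\eta\,\frac{d}{k^{2-\eta}}. \tag{5}$$

*The lower bound also holds on the subclass of laws whose covariance is a multiple of the identity.*

A general gauge can create fine density fluctuations by compressing volume. A volume-preserving gauge only rearranges the values of the Gaussian density, so the Fisher information stays $O(d)$. Noise of variance $\tau$ then moves the law by only $O(\tau\sqrt d)$ in $W_2$. The upper bound therefore reduces to learning the noised law accurately.

## 5 A Noise-Scale Transition

**Theorem 3 (Critical noise scale).** *Suppose $d\ge d_0$, $0<\rho\le1/2$, and $N\le e^{d/8}$. For $\tau\le c\rho^2/k$,*

$$\mathfrak G^\tau_{n,C}(\mathcal O_d(\rho))\ge c\rho^2d/k.$$

*For $1/k\le\tau\le1$ and every $a>0$,*

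$$\mathfrak G^\tau_{n,C}(\mathcal O_d(\rho))\le K_a\,d\,(k\tau)^{-a}. \tag{6}$$

Truncating the Hermite expansion of $\phi$ cannot give (6), because the discarded part can have squared norm of order $\rho^2d/k$. We approximate a denoiser instead. Given a noisy view of the Gaussian input, the denoiser has polynomial approximations of every order, although $\phi$ is only Lipschitz.

**Proposition 4 (Dimension-free polynomial denoisers).** *Fix an integer $r\ge1$. Let $\phi:\mathbb R^d\to\mathbb R^d$ be 2-Lipschitz, let $0<\tau\le1$ and $t\ge\tau$, and let $L$ be an integer with $L\tau\ge K_r$. For independent $U,\xi,G\sim\mu$, set*

$$\beta=(\tau/L)^{1/4},\quad\alpha=\sqrt{1-\beta^2},\quad Z=\alpha U+\beta\xi,\quad V=\phi(Z)/\sqrt t+G.$$

*For each coordinate $i$ there is a polynomial $p$ of degree at most $L$ with*

$$\big\|\mathbb E[G_i\mid U,V]-p(U,V)\big\|_{L^2}\le K_r(L\tau)^{-r/4}. \tag{7}$$

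The variable $U$ is used only to count distinguishable laws. The learner never observes it. Appendix D proves the proposition, and Appendix E deduces the upper bounds in Theorems 2 and 3.

## 6 Conclusion

The $d^2/n$ law depends on linearity of the gauge. Near-isometry, isotropic covariance, and volume preservation do not restore it, even when imposed together. In the range studied here, the worst-case risk is governed by the degree that the data and capacity budgets can resolve.

Theorem 2 is not sharp up to constants: its upper bound loses a factor $k^\eta$ and does not scale with $\rho^2$. Our estimators search large finite families, so the role of the optimization budget remains open. We make no claim that trained tokenizers realize the hard gauges.

## References

Anonymous. Reconstruction does not determine generative learnability: A theory of resource-matched visual tokenization. Submission to ICLR 2027, 2026.

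L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.

L. Dinh, D. Krueger, and Y. Bengio. NICE: Non-linear independent components estimation. *ICLR Workshop*, 2015.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

G. Friesecke, R. James, and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 2002.

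K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.

*Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425, 2026.

E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.*, 2009.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 2024.

N. Schreuder, V.-E. Brunel, and A. Dalalyan. Statistical guarantees for generative models without domination. *ALT*, 2021.

A. Stéphanovitch, E. Aamari, and C. Levrard. Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613, 2023.

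M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

J. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

# Appendix

## A Notation and Standard Tools

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the corresponding $L^2$ norm. Constants may change between lines. The projection onto Hermite degree $m$ is $\Pi_m$.

**Hermite expansions.** Under $\mu$, we have $\nabla\Pi_m=\Pi_{m-1}\nabla$ and $\|\nabla f\|^2=\sum_m m\|\Pi_mf\|^2$. Consequently, a $\lambda$-Lipschitz image of a standard Gaussian satisfies the Poincaré inequality $\|f-\mathbb Ef\|\le\lambda\|\nabla f\|$. Parseval's identity reads

$$\mathbb E[f(w+G)g(w+G)]=\sum_{\ell\ge0}\frac1{\ell!}\big\langle\nabla^\ell(f*\mu)(w),\nabla^\ell(g*\mu)(w)\big\rangle. \tag{8}$$

**Transport inequality** (Talagrand, 1996). If $P$ is a $\lambda$-Lipschitz image of a standard Gaussian, then $W_2^2(Q,P)\le2\lambda^2\mathrm{KL}(Q\|P)$ for all $Q$.

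**Fano's inequality.** If a uniform index among $M$ values can be recovered with probability at least $1/2$, its mutual information with the data is at least $\frac12\log M-\log2$.

**Extension** (Wells, 1973; Le Gruyer, 2009). Let $(T_x)_{x\in\Omega}$ be affine functions on $\mathbb R^q$, where $\Omega\subset\mathbb R^q$. Suppose

$$|T_x(z)-T_{x'}(z)|\le\tfrac12\big(|z-x|^2+|z-x'|^2\big)\qquad(x,x'\in\Omega,\ z\in\mathbb R^q). \tag{9}$$

Then some function with 1-Lipschitz gradient has first-order Taylor polynomial $T_x$ at every $x\in\Omega$.

**Heat flow.** If $P$ has finite second moment and Fisher information $\mathcal I$, then $W_2(P,P_\tau)\le\frac\tau2\sqrt{\mathcal I}$. Indeed, the flow has velocity $-\frac12\nabla\log p_t$, whose $L^2(P_t)$ norm is nonincreasing and bounds the metric speed (Ambrosio et al., 2008, Theorem 8.3.1).

**Two choices of degree.** Put $x=d/\log N\ge8$. Then $d/k=x\log x$, so

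$$1\le k\le\log N,\qquad\log N\le k\log(d/k)\le2\log N.$$

For the upper bounds, take $L=\lfloor c_0k\rfloor$ and $B=\binom{2d+L}{L}$. When $L\ge1$,

$$\log B\le L\log(3ed/L)\le c_0\big(2+\log(3e/c_0)\big)\log N.$$

Fixing a small absolute $c_0$ gives

$$\max(d,L)\le B\le N^{1/10},\qquad\text{and hence}\qquad N=\min(\rho^2n,C). \tag{10}$$

For the lower bounds, take $q=\lfloor d/2\rfloor$ and $j=\min\{\lceil20k\rceil,\lfloor q/4\rfloor\}$. For $d\ge d_0$,

$$2\le j\le21k,\qquad(q/j)^j\ge Nd^3. \tag{11}$$

If $j=\lceil20k\rceil$, then $d/k\le63q/j\le(q/j)^4$, so $j\log(q/j)\ge5\log N$. Otherwise $(q/j)^j\ge4^{\lfloor q/4\rfloor}\ge e^{d/8}d^3$.

## B Gauge Geometry and the Minimax Upper Bound

### B.1 Distance from an Isometry

The last assertion below is a Gaussian counterpart of geometric rigidity (Friesecke et al., 2002).

**Lemma 5 (Gauge geometry).** *If $\phi$ is a $\rho$-gauge and $P=\phi_\#\mu$, then $\mathrm{KL}(P\|\mu)\le\rho^2d/2$ and $W_2^2(P,\mu)\le\rho^2d$. After precomposing $\phi$ with an orthogonal map, which preserves $P$, we have $\|J_\phi-I\|^2\le8\rho^2d$.*

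*Proof.* Let $s_i$ be the singular values of $J_\phi$. Change of variables gives

$$2\,\mathrm{KL}(P\|\mu)=\|\phi\|^2-d-\mathbb E\sum_i\log s_i^2.$$

Adding $\|J_\phi\|^2-\|\phi\|^2$ yields

$$2\,\mathrm{KL}(P\|\mu)+\sum_{m\ge1}(m-1)\|\Pi_m\phi\|^2=\mathbb E\sum_i(s_i^2-1-\log s_i^2)\le\rho^2d.$$

Both terms on the left are nonnegative. This proves the entropy bound, and the transport inequality gives the $W_2$ bound.

For $A=\mathbb EJ_\phi$ we also obtain $\|J_\phi-A\|^2=\sum_{m\ge2}m\|\Pi_m\phi\|^2\le2\rho^2d$. Thus some value of $J_\phi$ is within $\rho\sqrt{2d}$ of $A$. That value is within $\rho\sqrt d$ of an orthogonal matrix $O$. Hence

$$\|J_\phi-O\|^2=\|J_\phi-A\|^2+|A-O|^2\le8\rho^2d.$$

Replace $\phi$ by $\phi\circ O^\top$. □

### B.2 Selection in Wasserstein Distance

**Lemma 6 (Tests and selection).** *Let $\mathcal P$ consist of 2-Lipschitz images of standard Gaussians.*

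*(i) For $Q,Q'\in\mathcal P$ at distance $w>0$, there is an $n$-sample test between the members of $\mathcal P$ within $w/8$ of $Q$ and those within $w/8$ of $Q'$, with both errors at most $e^{-cnw^2}$.*

*(ii) Given a $\delta$-net of $\mathcal P$ with $M$ members, some learner with values in the net has risk at most $K\delta^2+K(1+\log M)/n$ on $\mathcal P$.*

*Proof.* Write $Pf=\int f\,dP$. For bounded continuous $f_0$, put $f_t(x)=\inf_y\{f_0(y)+|x-y|^2/t\}$. Then

$$f_{t+1/4}(x)\le f_t(y)+4|x-y|^2. \tag{12}$$

By Kantorovich duality we can choose $f_0$ with $Qf_0=0$ and $Q'f_1\ge w^2/2$.

Let $P\in\mathcal P$. For any law $R$, (12) and the transport inequality give

$$Rf_{1/2}\le Pf_{1/4}+32\,\mathrm{KL}(R\|P),\qquad-Rf_{1/2}\le-Pf_{3/4}+32\,\mathrm{KL}(R\|P).$$

By the Gibbs variational principle,

$$\log Pe^{f_{1/2}/32}\le Pf_{1/4}/32,\qquad\log Pe^{-f_{1/2}/32}\le-Pf_{3/4}/32.$$

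If $P$ is within $w/8$ of $Q$, then (12) gives $Pf_{1/4}\le w^2/16$. If it is within $w/8$ of $Q'$, then $Pf_{3/4}\ge7w^2/16$. Compare the sample mean of $f_{1/2}$ with $w^2/4$. Markov's inequality bounds both errors by $e^{-3nw^2/512}$.

For (ii), run one test on each pair in the net. Let $r(Q)$ be the largest distance from $Q$ to a member that defeats it, or zero if none does. Output a minimizer $\widehat Q$ of $r$.

Let $Q$ be a net point within $\delta$ of $P$. If $Q\ne\widehat Q$, one defeats the other, so $W_2(Q,\widehat Q)\le r(Q)$. For $w\ge8\delta$, part (i) gives $\Pr(r(Q)>w)\le Me^{-cnw^2}$. Integrating this tail proves (ii). □

### B.3 Upper Bound in Theorem 1

If $k$ is below an absolute constant, output $\mu$ and use Lemma 5. Otherwise take $L,B$ as in (10).

By Lemma 5, we may write $\phi=\mathrm{id}+h$ with $\|h\|^2\le8\rho^2d$ and $\|\Pi_{>L}h\|^2\le8\rho^2d/L$. The projection $\Pi_{\le L}h$ lies in a ball of dimension at most $dB$. Cover this ball at scale $\rho\sqrt{d/L}$, and choose one gauge from each occupied cell.

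Since $W_2(\phi_\#\mu,\phi'_\#\mu)\le\|\phi-\phi'\|$, this gives a net with

$$\delta^2\le K\rho^2d/L,\qquad\log M\le dB\log(KL)\le KN^{3/10}.$$

For $d\ge d_0$, the net has at most $2^C$ members. Moreover, $(1+\log M)/n\le K\rho^2\le K\rho^2d/k$. Lemma 6 completes the proof. □

## C Minimax Lower Bounds

### C.1 Packing Lipschitz Gradient Fields

**Lemma 7 (Gradient packing).** *For sufficiently large $q$ and every integer $2\le j\le q/4$, there are at least $\frac12\exp((q/j)^j/16)$ centered, 1-Lipschitz gradient fields $F:\mathbb R^q\to\mathbb R^q$ with pairwise distances*

$$\|F-F'\|^2\ge cq/j.$$

*Means and norms are taken under the standard Gaussian on $\mathbb R^q$.*

*Proof.* **A stationary field.** Put $p=j/q$. Choose $a>0$ with $\mathbb E\sin^2(aZ_1)=(1-e^{-2a^2})/2=p$. Then $p\le a^2\le2p$. For independent standard Gaussians $g_S$, define

$$e_S(x)=\prod_{i\in S}\sin(ax_i)\prod_{i\notin S}\cos(ax_i),\qquad H=\sum_{S\subset[q]}g_Se_S.$$

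Its covariance is

$$\mathbb E[H(x)H(x')]=\prod_i\cos(a(x_i-x_i'))=\mathbb E_\omega e^{\mathrm ia\langle\omega,x-x'\rangle},$$

where $\omega$ is uniform on $\{\pm1\}^q$.

**Taylor remainders.** Define

$$\Theta(x)=\sup_{h\ne0}\frac{|H(x+h)-H(x)-\langle\nabla H(x),h\rangle|}{a^2|h|^2}.$$

Fix $x$ and write $ah=sv$, with $s>0$ and $|v|=1$. Without the absolute value, the quotient is a centered Gaussian process in $(s,v)$. Its canonical distance is the $L^2(\omega)$ distance between the functions $\Psi(s,\langle\omega,v\rangle)$, where

$$\Psi(s,z)=\frac{e^{\mathrm isz}-1-\mathrm isz}{s^2}=-z^2\int_0^1(1-t)e^{\mathrm itsz}\,dt.$$

These expressions give

$$|\Psi|\le z^2/2,\qquad|\partial_z\Psi|\le|z|,\qquad|\partial_s\Psi|\le\min\{|z|^3,6|z|/s^2\}.$$

The moments of $\langle\omega,v\rangle$ up to order six are bounded by absolute constants. The process therefore has bounded variance and canonical distance at most

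$$K\big(|v-v'|+|\arctan s-\arctan s'|\big).$$

Compare it with $K(\langle g,v\rangle+g_0\arctan s)$, for a standard Gaussian $(g,g_0)$. The Sudakov–Fernique inequality bounds its expected supremum by $K\sqrt q$. Gaussian concentration of the supremum then gives an absolute $K_0$ with

$$\Pr(\Theta(x)>K_0\sqrt q)\le2e^{-q}\qquad\text{for every }x.$$

**Extension.** Put $\Omega=\{\Theta\le K_0\sqrt q\}$, $\Lambda=2K_0a^2\sqrt q$, and $F_0=\nabla H/\Lambda$. On $\Omega$, the Taylor polynomials of $H/\Lambda$ satisfy (9). Hence some 1-Lipschitz gradient field $F$ equals $F_0$ on $\Omega$.

For every $x$, $\mathbb E|F_0(x)|^4\le Ka^{-4}\le Kq^2$. By Markov's inequality, there is an event $\mathcal E$ of probability at least $1/2$ on which $\Omega^c$ has Gaussian measure at most $8e^{-q}$ and $\|F_0\|_{L^4}\le K\sqrt q$.

On $\mathcal E$, some $x_0\in\Omega$ satisfies $|x_0|+|F_0(x_0)|\le K\sqrt q$. Thus $\|F\|_{L^4}\le K\sqrt q$. Hölder's inequality gives

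$$\|F-F_0\|\le K\sqrt q\,e^{-q/4}. \tag{13}$$

**Separation.** Put $w_S=\|e_S\|^2=p^{|S|}(1-p)^{q-|S|}$. An integer mean of a binomial law is a median, so $\sum_{|S|\ge j}w_S\ge1/2$. Each summand is at most $p^j$. With $\lambda=p^{-j}/2$,

$$\Pr\Big(\sum_{|S|\ge j}w_Sg_S^2\le\tfrac18\Big)\le e^{\lambda/8}\prod_{|S|\ge j}(1+2\lambda w_S)^{-1/2}\le e^{-p^{-j}/16}.$$

By Anderson's inequality, the same bound holds for every translate of this ellipsoidal cylinder. Greedy selection therefore finds at least $\frac12e^{p^{-j}/16}$ coefficient vectors in $\mathcal E$ with

$$\sum_{|S|\ge j}w_S(g_S-g_S')^2>1/8$$

for each pair.

The Hermite polynomials occurring in $e_S$ are odd in exactly the coordinates of $S$. They have degree at least $|S|$, and different sets $S$ have disjoint Hermite supports. Since $j\ge2$,

$$\|(F_0-F_0')-\mathbb E(F_0-F_0')\|^2\ge\frac{j}{8\Lambda^2}\ge\frac{cq}{j}.$$

For large $q$, (13) preserves this bound for $F-F'$, with a smaller $c$. Subtract the mean from each field. □

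### C.2 From Fields to Latent Laws

Use Lemma 7 with $q,j$ from (11), and put $\epsilon=\rho/10$. Write $z=(x,y,z_0)$, where $x,y\in\mathbb R^q$ and $z_0$ has dimension zero or one. Define

$$\phi_F(z)=(x+\epsilon F(x),y,z_0),\qquad\psi_F(z)=(x,y+\epsilon F(x),z_0).$$

Both maps are centered bijections with bi-Lipschitz constants $1\pm\epsilon$. The second preserves volume.

**Gradient gauges.** We use a standard stability argument for optimal transport maps; see Manole et al. (2024). The maps $\phi=\phi_F$ and $\phi'=\phi_{F'}$ are gradients of $(1-\epsilon)$-strongly convex functions. Pull an optimal coupling of their laws back to a pair $Z,Z'\sim\mu$, and put $w=\|\phi(Z)-\phi'(Z')\|$.

Each potential has the same expectation at $Z$ and $Z'$. Adding the two strong-convexity inequalities gives

$$(1-\epsilon)\|Z-Z'\|^2\le\mathbb E\langle\phi(Z)-\phi'(Z'),Z-Z'\rangle\le w\|Z-Z'\|.$$

Consequently, $\epsilon\|F-F'\|\le w+(1+\epsilon)\|Z-Z'\|\le3w$. The laws are separated by

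$$w\ge c\rho\sqrt{d/k}. \tag{14}$$

**Volume-preserving gauges.** Put $f=F-F'$ and $T(z)=\langle y,f(x)\rangle$. The expectations of $T$ under the two laws differ by $\epsilon\|f\|^2$. Also,

$$|T(z)-T(z')|\le|y-y'|\,|f(x)|+2|y'|\,|x-x'|.$$

Poincaré's inequality gives $\|f\|\le2\sqrt d$ and $\|y'\|\le2\sqrt d$. Applying Cauchy–Schwarz under an optimal coupling yields

$$w\ge\frac{\epsilon\|f\|^2}{6\sqrt d}\ge\frac{c\rho\sqrt d}{k}. \tag{15}$$

**Isotropic covariance.** In either family, Poincaré's inequality places the eigenvalues of the covariance $\Sigma$ in $[(1-\epsilon)^2,(1+\epsilon)^2]$. Postcompose the gauge with

$$A=(\det\Sigma)^{1/(2d)}\Sigma^{-1/2}.$$

This matrix has determinant one and makes the covariance a multiple of the identity. The new bi-Lipschitz constants are $(1-\epsilon)^2/(1+\epsilon)$ and $(1+\epsilon)^2/(1-\epsilon)$, so (1) holds.

All the matrices satisfy $\|A-I\|_{\rm op}\le3\epsilon$. Partition them into at most $(Kd)^{d^2}$ cells of operator diameter $c'\epsilon/d$, and retain the most populated cell. For two retained laws,

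$$W_2(A_\#P,A'_\#P')\ge\tfrac12W_2(P,P')-2c'\epsilon/\sqrt d.$$

Since $k\le d$, a small absolute $c'$ preserves (14) and (15) up to constants. By (11), the number $M$ of retained laws satisfies $\log M\ge Nd^2$.

### C.3 Lower Bounds in Theorems 1–3

Let $\delta$ be the separation of either family.

If $\rho^2n\le C$, Lemma 5 bounds the information between a uniform index and the sample by $n\rho^2d/2\le Nd/2$. By Fano's inequality, no rule recovers the index with probability at least $1/2$. Apply this to the family member nearest to $\widehat Q$. The risk is at least $\delta^2/8$.

If $C<\rho^2n$, then $M>2^C$. Each possible output is at distance less than $\delta/2$ from at most one member. Some member therefore has risk at least $\delta^2/4$.

These arguments prove the lower bounds in Theorems 1 and 2. Finally, $W_2(P,P_\tau)\le\sqrt{\tau d}$. For $\tau\le c\rho^2/k$, the noised gradient family remains separated by $\delta/2$. The same arguments prove the lower bound in Theorem 3. □

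## D Polynomial Approximation of the Denoiser

We prove Proposition 4. Put

$$W=\phi(\alpha U+\beta\xi)/\sqrt t,\qquad\sigma=2\beta/\sqrt t\le2(L\tau)^{-1/4}.$$

Then $W$ is $\sigma$-Lipschitz in $\xi$ and $(\sigma/\beta)$-Lipschitz in $U$. By increasing $K_r$, we may assume $e\,r!\,\sigma\le1/2$. Given $U$, the vector $(V,\xi)$ is a 2-Lipschitz image of a standard Gaussian.

Let $g=\mathbb E[G_i\mid U,V]$. Conditionally on $U=u$, let $g_r(u,\cdot)$ be its orthogonal projection onto polynomials in $V$ of degree at most $r$. We bound $g-g_r$, prove that $g_r$ is smooth in $u$, and then approximate its dependence on $u$.

### D.1 Appell Polynomials and Cumulants

Let $R$ be a 2-Lipschitz image of a standard Gaussian, and put $\Lambda(\lambda)=\log\mathbb Ee^{\langle\lambda,R\rangle}$. Its cumulants are $\kappa_\ell=\nabla^\ell\Lambda(0)$. Its Appell tensors are defined by

$$e^{\langle\lambda,v\rangle-\Lambda(\lambda)}=\sum_{\ell\ge0}\frac1{\ell!}\langle\lambda^{\otimes\ell},A_\ell(v)\rangle. \tag{16}$$

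Every polynomial has a unique expansion $q_b=\sum_\ell\langle b_\ell,A_\ell\rangle/\ell!$ with symmetric coefficients. By (16), these are $b_\ell=\mathbb E\nabla^\ell q_b(R)$. Iterating Poincaré's inequality gives

$$\|q_b(R)\|\le\sum_\ell2^\ell|b_\ell|. \tag{17}$$

**Lemma 8 (Cumulants as operators).** *For $\ell,m\ge1$, the tensor $\kappa_{\ell+m}$, viewed as an operator from $\ell$ indices to the other $m$, has norm at most $K_{\ell,m}$.*

*Proof.* By (17), $\mathbb E[A_\ell(R)\otimes A_m(R)]$ has operator norm at most $2^{\ell+m}\ell!m!$. Its generating function is

$$\exp\{\Lambda(\lambda+\lambda')-\Lambda(\lambda)-\Lambda(\lambda')\}.$$

It is therefore a sum of products of cumulants, over partitions in which every block meets both groups of indices. The one-block term is $\kappa_{\ell+m}$. Every other term is a tensor product of lower-order operators of the same type, up to permutations within each group. Induct on $\ell+m$. □

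### D.2 Approximation in the Noisy Latent

Condition on $U=u$, and put $f=g-g_r$ and $F_\ell=\nabla^\ell(f*\mu)(W)$. The convolution is smooth because $f(w+G)$ is square-integrable for at least one $w$. By (8) and Poincaré's inequality,

$$\|F_\ell\|\le\sqrt{\ell!}\,\|f\|,\qquad\|F_\ell\|\le|\mathbb EF_\ell|+\sigma\|F_{\ell+1}\|. \tag{18}$$

For $\ell\le r$, set $b=\mathbb EF_\ell$ and $q=\langle b,A_\ell\rangle/\ell!$, using the Appell tensors of $V$. Put $Q_m=\nabla^m(q*\mu)(W)$. Then $Q_\ell=b$, and $\mathbb EQ_m=0$ for $m<\ell$. Hence $\|Q_m\|\le\sigma^{\ell-m}|b|$.

Since $f$ is orthogonal to $q$, (8) gives

$$0=\frac{|b|^2}{\ell!}+\sum_{m<\ell}\frac{\mathbb E\langle F_m,Q_m\rangle}{m!}.$$

Writing $M_\ell=\max_{m\le\ell}\|F_m\|$, we obtain $|b|\le e\,r!\,\sigma M_\ell\le M_\ell/2$. Together with (18), this gives $M_\ell\le2\sigma M_{\ell+1}$ for $\ell\le r$. Consequently,

$$\|f\|^2=\mathbb E[fG_i]=(\mathbb EF_1)_i\le(2\sigma)^r\sqrt{(r+1)!}\,\|f\|.$$

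Thus, uniformly in $u$,

$$\|g-g_r\|\le K_r\sigma^r. \tag{19}$$

### D.3 Regularity in the Conditioning Variable

Let $\kappa_\ell(u)$ now denote the cumulants of $V$ given $U=u$. Shifting $u$ by $h$ has the same effect on $V$ as shifting $\xi$ by $\alpha h/\beta$. Hence

$$\log\mathbb E_{u+h}e^{\langle\lambda,V\rangle}=\log\mathbb E_u e^{\langle\lambda,V\rangle+\langle\alpha h/\beta,\xi\rangle}-\tfrac12|\alpha h/\beta|^2.$$

For $\ell\ge1$, it follows that $\nabla_u^j\kappa_\ell$ is $(\alpha/\beta)^j$ times a joint cumulant, with $\ell$ indices in $V$ and $j$ in $\xi$.

Call an operator-valued function $T(u):\mathcal H\to\mathcal H'$ *regular* if, for every $j\ge0$, the operator

$$\nabla^jT(u):\mathcal H\to(\mathbb R^d)^{\otimes j}\otimes\mathcal H'$$

has norm at most $K_{r,j}\beta^{-j}$, uniformly in $u$. Vectors are treated as operators from $\mathbb R$.

By Leibniz's rule, sums, compositions, and tensor products preserve regularity, as does $T\mapsto\beta\nabla T$. Uniformly bounded inverses are regular too, since $\nabla T^{-1}=-(I\otimes T^{-1})(\nabla T)T^{-1}$.

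Apply Lemma 8 to $(V,\xi)$. It shows that two kinds of operators are regular, for orders bounded in terms of $r$:

- a cumulant of $V$, split into two nonempty groups of indices;
- $\beta\nabla\kappa_\ell$, mapping its $\ell\ge1$ cumulant indices to its derivative index.

On coefficient sequences $b=(b_0,\dots,b_r)$, define the Gram operator by

$$\langle b,\Gamma(u)b'\rangle=\mathbb E_u[q_b(V)q_{b'}(V)].$$

The partition formula in the proof of Lemma 8 shows that $\Gamma$ is regular. By (8) and Jensen's inequality, $\Gamma\succeq I/r!$.

Gaussian integration by parts gives $\mathbb E_u[G_iq_b(V)]=(b_1)_i$. The coefficient sequence of $g_r$ is therefore $\Gamma^{-1}$ applied to a fixed unit vector, and is regular.

Differentiating (16) in $u$ at fixed $v$ gives $\nabla_uq_b=q_{b'}$, where

$$b_\ell'=\nabla b_\ell-\sum_{m=1}^{r-\ell}\frac1{m!}(\nabla\kappa_m)[b_{\ell+m}].$$

The brackets contract all $m$ cumulant indices. Thus $\beta b'$ is regular whenever $b$ is. This also holds for tensor-valued polynomials, so the argument can be iterated. Differentiation in $v$ only shifts the coefficient sequence. By (17),

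$$\max_{\ell\le r}\|\nabla_u^r\nabla_v^\ell g_r(U,V)\|\le K_r\beta^{-r}. \tag{20}$$

The ordinary coefficients of $g_r(u,\cdot)$ and all their derivatives have polynomial growth in $u$. Indeed, they are polynomials in the regular coefficients, the cumulants, and their derivatives, and $\kappa_1$ has at most linear growth.

### D.4 Approximation in Both Variables

Truncating each ordinary coefficient separately could lose powers of $d$. We instead choose the coefficients successively, with increasing degree cutoffs.

**Lemma 9 (Joint approximation).** *Let $f(u,v)$ have degree at most $r$ in $v$. Suppose its coefficients are smooth and, together with their derivatives, have polynomial growth. Put*

$$S=\max_{\ell\le r}\|\nabla_u^r\nabla_v^\ell f(U,V)\|.$$

*For every integer $\Delta\ge\max(r,\beta^{-2})$, there is a polynomial $p$ of degree at most $8^{r+1}\Delta+r$ with $\|f-p\|\le K_r\Delta^{-r/2}S$.*

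*Proof.* For a function $h$ of this type, write

$$h_{j,\ell}=\nabla_u^j\nabla_v^\ell h,\qquad\bar h_{j,\ell}(u)=\mathbb E_u h_{j,\ell}(u,V).$$

Conditional Poincaré and the chain rule give, respectively,

$$\|h_{j,\ell}\|\le\|\bar h_{j,\ell}\|+2\|h_{j,\ell+1}\|, \tag{21}$$

$$\|\nabla\bar h_{j,\ell}-\bar h_{j+1,\ell}\|\le\beta^{-1}\|h_{j,\ell+1}\|. \tag{22}$$

Let $L_\ell=8^{r+1-\ell}\Delta$, and seek

$$p=\sum_{\ell\le r}\frac1{\ell!}\langle a_\ell(u),v^{\otimes\ell}\rangle,\qquad\deg a_\ell\le L_\ell.$$

Put $e=f-p$. Since $\bar p_{0,\ell}$ equals $a_\ell$ plus terms involving $a_{\ell+1},\dots,a_r$, we can choose $a_r,\dots,a_0$ in that order so that

$$\Pi_{\le L_\ell}\bar e_{0,\ell}=0. \tag{23}$$

We prove by downward induction on $\ell$ that

$$\|e_{j,\ell}\|\le K_r\Delta^{(j-r)/2}S\qquad(0\le j\le r), \tag{24}$$

$$\|p_{j,\ell}\|\le K_rL_\ell^{(j-r)/2}S\qquad(j\ge r). \tag{25}$$

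Both statements are trivial for $\ell=r+1$. Assume them for $\ell+1$, put $m=L_\ell$, and define

$$\mathrm{hi}_j(h)=\|\Pi_{>m-j}\bar h_{j,\ell}\|,\qquad\mathrm{lo}_j(h)=\|\Pi_{\le m-j}\bar h_{j,\ell}\|.$$

We have $\beta^{-1}\le\sqrt{m/2}$. The Hermite identities and (22) therefore imply

$$\mathrm{hi}_j(h)\le\sqrt{2/m}\,\mathrm{hi}_{j+1}(h)+\|h_{j,\ell+1}\|\qquad(j\le m/2), \tag{26}$$

$$\mathrm{lo}_{j+1}(h)\le\sqrt m\,\big(\mathrm{lo}_j(h)+\|h_{j,\ell+1}\|\big)\qquad(j\ge0). \tag{27}$$

*High degrees of $p$.* For $j>L_{\ell+1}=m/8$, we have $p_{j,\ell}=\nabla^ja_\ell$, so $\mathrm{hi}_j(p)=0$. Iterate (26) downward and use (25) at level $\ell+1$. The resulting geometric series has ratio $\sqrt{2L_{\ell+1}/m}=1/2$. Thus

$$\mathrm{hi}_j(p)\le K_rL_{\ell+1}^{(j-r)/2}S\qquad(j\ge r). \tag{28}$$

*The error $e$.* By (28), $\mathrm{hi}_r(e)\le S+\mathrm{hi}_r(p)\le K_rS$. Iterating (26) downward gives

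$$\mathrm{hi}_j(e)\le K_r\Delta^{(j-r)/2}S\qquad(j\le r).$$

By (23), $\mathrm{lo}_0(e)=0$. Iterating (27) upward gives the same bound for $\mathrm{lo}_j(e)$, since $m\le8^{r+1}\Delta$. Now (21) proves (24).

*Low degrees of $p$.* Equation (24) gives $\|p_{r,\ell}\|\le K_rS$. For $j\ge r$, (27) then yields

$$\mathrm{lo}_j(p)\le m^{(j-r)/2}\Big(K_rS+\sum_{s\ge r}m^{-(s-r)/2}\|p_{s,\ell+1}\|\Big)\le K_rm^{(j-r)/2}S.$$

Together with (28) and (21), this proves (25). The lemma is (24) with $j=\ell=0$. □

*Proof of Proposition 4.* Take $\Delta=\lfloor L/8^{r+2}\rfloor$. Since $L\beta^2=\sqrt{L\tau}$, the assumption $L\tau\ge K_r$ ensures both $\Delta\ge\max(r,\beta^{-2})$ and $8^{r+1}\Delta+r\le L$.

Apply Lemma 9 to $g_r$. By (19) and (20),

$$\|g-p\|\le K_r\sigma^r+K_r(\Delta\beta^2)^{-r/2}\le K_r(L\tau)^{-r/4}.\qquad\square$$

## E Noise-Scale and Volume-Preserving Upper Bounds

Fix $r$, assume $\tau\le1$ and $L\tau\ge K_r$, and let $B=\binom{2d+L}{L}$. Let $\varepsilon$ be the right side of (7). By raising the threshold on $L\tau$, we may assume $\varepsilon<1$.

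**Lemma 10 (Entropy of the noised orbit).** *The class $\{P_\tau:P\in\mathcal O_d(\rho)\}$ has a $K\sqrt{d\varepsilon}$-net with at most $\exp(K_rB^5)$ members.*

We first partition the gauges into cells that share a nearly optimal denoiser. We then show that each cell contains few separated laws.

### E.1 Cells with a Common Denoiser

For each gauge, record its Hermite coefficients through degree $L$ and the mixed moments of $(U,\phi(Z))$ through degree $2L$. There are at most $2B^2$ such numbers. Gaussian concentration and Hölder's inequality bound each by $(KL)^L\le e^{KB^2}$.

For $t\ge\tau$, let $\mathsf M$ be the Gram matrix of the $B$ monomials in $(U,V)$ of degree at most $L$. Its entries are linear combinations of the recorded moments. So are the correlations of these monomials with $G_i$. Since $t^{-1}\le L$, the absolute coefficients in each combination sum to at most $e^{KB^2}$.

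We claim that $\det\mathsf M\ge1$. Order the monomials first by degree in $V$ and then by degree in $U$. Let $h_a$ denote the orthonormal Hermite polynomials. The unit vector $h_a(U)h_b(G)$ is orthogonal to every monomial preceding $U^aV^b$, as one sees by integrating first in $G$. Its inner product with $U^aV^b$ is $\sqrt{a!b!}\ge1$. Every Gram–Schmidt residual therefore has norm at least one, proving the claim.

It follows that $\lambda_{\min}(\mathsf M)\ge e^{-KB^3}$. The least-squares polynomial $p_\phi$ for predicting $G_i$ has $L^2$ norm at most one. Its coefficient vector consequently has norm at most $e^{KB^3}$.

Partition the recorded numbers into intervals of length $\varepsilon^2e^{-K'B^3}$, with $K'$ large. Since $\log(1/\varepsilon)\le K_rB$, there are at most $\exp(K_rB^5)$ cells. For each least-squares polynomial just described, the loss

$$\mathcal L_\phi(p)=\mathbb E_\phi(p(U,V)-G_i)^2$$

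varies by at most $\varepsilon^2$ as $\phi$ ranges over a cell. This holds for every $t\ge\tau$ and every $i$.

Fix a representative $\phi_0$ of a cell. Every $\phi$ in the cell satisfies

$$\mathcal L_\phi(p_{\phi_0})\le\mathcal L_{\phi_0}(p_{\phi_0})+\varepsilon^2\le\mathcal L_{\phi_0}(p_\phi)+\varepsilon^2\le\mathcal L_\phi(p_\phi)+2\varepsilon^2.$$

Proposition 4 and orthogonality give

$$\mathbb E_\phi\big(\mathbb E_\phi[G_i\mid U,V]-p_{\phi_0}(U,V)\big)^2\le3\varepsilon^2. \tag{29}$$

Also, $\|\Pi_{>L}(\phi-\phi_0)\|^2\le16d/L$. For large $K'$, agreement of the recorded Hermite coefficients gives

$$\|\phi-\phi_0\|^2\le17d/L. \tag{30}$$

### E.2 Counting Laws Within a Cell

Let $\theta$ be uniform on any finite set of gauges in one cell, independently of $(U,\xi,G)$. Put $Y_t=\phi_\theta(Z)+\sqrt t\,G$ and $T=\tau/\varepsilon$.

De Bruijn's identity says that the entropy of $Y_t$ has derivative $\|\mathbb E[G\mid Y_t]\|^2/(2t)$. Apply it conditionally on $U$ and on $(\theta,U)$, and subtract. This gives

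$$I(\theta;Y_\tau\mid U)=I(\theta;Y_T\mid U)+\int_\tau^T\frac{\|\mathbb E[G\mid\theta,U,Y_t]-\mathbb E[G\mid U,Y_t]\|^2}{2t}\,dt.$$

In the integrand, the second conditional expectation is the best approximation to the first by a function of $(U,Y_t)$. By (29), the numerator is at most $3d\varepsilon^2$.

Since $\theta$ is independent of $(U,Z)$, (30) gives

$$I(\theta;Y_T\mid U)\le I(\theta;Y_T\mid U,Z)\le\frac{17d}{2LT}\le9d\varepsilon.$$

Therefore

$$I(\theta;Y_\tau)\le9d\varepsilon+\tfrac32d\varepsilon^2\log(1/\varepsilon)\le I_0:=10d\varepsilon. \tag{31}$$

Put $m=\lceil1/I_0\rceil$, $M=\lceil e^{4mI_0}\rceil$, and $\delta^2=KI_0$. Suppose the cell contains $M$ gauges whose noised laws are pairwise at least $\delta$ apart.

These laws are 2-Lipschitz images of a standard Gaussian on $\mathbb R^{2d}$. By Lemma 6(i), $m$ samples identify the law with error at most $Me^{-cm\delta^2}$. This is at most $1/2$ for large $K$. Fano's inequality and (31) then imply

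$$mI_0\ge\tfrac12\log M-\log2\ge2mI_0-\log2,$$

which contradicts $mI_0\ge1$.

Each cell thus contains at most $e^{Kd}$ mutually $\delta$-separated laws. A maximal separated set in the whole class is a $\delta$-net with at most $\exp(K_rB^5)$ members. This proves Lemma 10. □

### E.3 Upper Bound in Theorem 3

Take $r=\lceil4a\rceil$. If $k\tau\le K_a$, output $\mu_\tau$. Convolution contracts $W_2$, so Lemma 5 bounds the risk by $d$. This implies (6) after increasing its constant.

Otherwise take $L,B$ as in (10). Lemma 10 gives a net with

$$\delta^2\le K_ad(k\tau)^{-a},\qquad\log M\le K_aN^{1/2}.$$

Since $N\ge e^k$, a sufficiently large threshold on $k\tau$ ensures $M\le2^N\le2^C$.

Add independent noise of variance $\tau$ to the samples and apply Lemma 6(ii). The statistical term is at most

$$K_aN^{-1/2}\le K_ae^{-k/2}\le K_ak^{-a}\le K_ad(k\tau)^{-a}.$$

This proves (6). □

### E.4 Upper Bound in Theorem 2

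For a volume-preserving gauge, the latent density is

$$p(z)=(2\pi)^{-d/2}e^{-|\phi^{-1}(z)|^2/2}.$$

Since $\phi^{-1}$ is $\sqrt2$-Lipschitz, the Fisher information is at most $2d$. The heat-flow bound gives $W_2^2(P,P_\tau)\le\tau^2d/2$.

Use the estimator of $P_\tau$ from Theorem 3 as an estimator of $P$. Its risk is at most

$$\tau^2d+K_ad(k\tau)^{-a}.$$

Choosing $\tau=k^{-1+\eta/2}$ and $a=4/\eta$ gives $K_\eta d/k^{2-\eta}$. □
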